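# Exact Intrinsic Weights for Randomly Sampled Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a random field on $\mathbb R^d$ is observed at the points of a stationary point process, weights are used to compensate for the irregular spacing. We call weights exact if they integrate without error every test function with spectrum in a given compact symmetric neighbourhood $\Omega$ of the origin. We consider point processes with finite range of dependence and diffusely distributed points, such as the Poisson process. If $\Omega$ has null boundary, exact signed weights exist when the intensity exceeds the Nyquist rate $|\Omega|$, and do not exist when it is smaller. They can be chosen with tail at most $C\exp(-c(\log s)^d)$, so that all moments are finite for $d\ge2$. For the Poisson process this order cannot be improved. For a Poisson process on the line and an interval $\Omega$, we find the threshold for every moment: finite variance sets in at $\pi/(4-\pi)\approx3.66$ times the Nyquist rate. For $d\ge2$ we deduce two-sided bounds on the error of the optimally weighted mean, including its exact high-intensity exponent for the Gaussian covariance. Above the Nyquist rate we also obtain a correction for arbitrary preferential sampling of band-limited fields.

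## 1. Introduction

Malinowski, Schlather and Zhang [18] study means of a marked point process (MPP) in which the mark at a point $t$ is multiplied by a weight $z(t)$ supplied by the process itself. One of their motivations comes from geostatistics. There the marks are values $Y(t)$ of a random field, the target is the spatial average of $Y$, and the weights should make up for clusters and gaps among the sampling locations. We ask how far this compensation can go. The question arises in three forms.

- *Efficiency.* If the locations are independent of the field, how close does the best weighted mean come to the average over the whole window?
- *Preferential sampling.* If the locations depend on the field [8, 11] in an unspecified way, can weights computed from the locations alone remove the bias?
- *Measurement error.* Large weights of both signs amplify noise. How large must the weights be?

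All three lead to the same object, a stationary weighted point measure $\sum_t z(t)\delta_t$ that agrees with Lebesgue measure at all frequencies in a set $\Omega$. Our results concern *regular* designs, which have finite range of dependence and diffuse points (Condition 2.2). They include the Poisson process and standard cluster and hard-core processes.

Theorem 3.1 shows that such weights exist as soon as the intensity $\lambda$ exceeds $|\Omega|$, and that for $d\ge2$ they have all moments. Thus no oversampling factor is needed in two or more dimensions, although the design may have arbitrarily large holes.

The line behaves differently. For a Poisson design and an interval $\Omega$, Theorem 3.4 shows that the threshold for exact weights with a finite $p$th moment is
$$\frac{\lambda}{|\Omega|}=\frac{\pi}{4\int_0^1 y^p(1+y^2)^{-1}\,dy}.$$

For $d\ge2$ the weights also control the best weighted mean of fields that are not band-limited. For a regular planar design and the covariance $e^{-|h|^2/2}$, its mean squared error, multiplied by the area of a large window, is $\exp(-(2\pi+o(1))\lambda)$ as the design is rescaled to high intensity.

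Landau [14] proved that stable sampling requires density at least $|\Omega|$. Bass and Gröchenig showed that a stationary Poisson process is almost surely not a set of stable sampling [1], and that of the order of $R^d\log R$ random points suffice for functions concentrated on a cube of side $R$ [2]. Uniqueness questions for random and for specially constructed sets are treated in [3, 5, 10, 22]. Uniqueness alone gives no bound on the size of a quadrature formula. We need a statement of that kind (Lemma 2.4) and prove it, but only as a tool.

Measures with suppressed or vanishing low-frequency fluctuations are constructed in [4, 12, 16] by transporting mass or by choosing the point process. Here the points are given and only their weights are free. Random points are known to be order-optimal for integration in Sobolev classes [13]. For least-squares fitting of trigonometric polynomials at random points, a transition in the amplification of noise was observed numerically in [19]. We know of no earlier moment bounds for exact weights down to the Nyquist rate, and of no earlier determination of the thresholds on the line.

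The main step is deterministic. A single band-limited function that is of order one at the origin and of size $e^{-Cn}$ on the design generates $n^d$ independent functions that are almost invisible to the design and live in a cube of side $O(n)$. This turns uniqueness into a large deviation bound. On the line we solve an extremal problem for Green functions. It is related to the constrained equilibrium problems of Rakhmanov [20], and we use two classical devices: comb maps [9] and mixtures of equilibrium measures [6].

Section 2 introduces exact weights and regular designs. Section 3 contains the main theorems, and Section 4 applies them to random fields. A discussion follows in Section 5. The appendices contain the auxiliary lemmas and the proof for the line.

## 2. Exact weights and regular designs

Throughout, the *design* $\Phi$ is a stationary simple point process on $\mathbb R^d$ with intensity $\lambda\in(0,\infty)$. We write $Q=[0,1)^d$, $W_T=[0,T)^d$, and $B_r$ for the closed ball of radius $r$ about $0$. The *spectrum* of $u$ is the support of $\hat u(\omega)=\int u(x)e^{-2\pi i\omega\cdot x}dx$. We write $\|u\|$ for the $L^2$ norm and $\phi_x$ for $\phi(\cdot-x)$. A *band* is a compact symmetric neighbourhood $\Omega$ of the origin, with interior $\Omega^\circ$. Constants $c,C$ may change from line to line.

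**Definition 2.1.** A *weighting* is a family of real numbers $z(t)$, $t\in\Phi$, such that $\{(t,z(t))\}$ is a stationary MPP. It is *canonical* if $z(t)$ is a measurable function of $\Phi-t$. Put
$$\xi=\sum_{t\in\Phi}z(t)\delta_t,\qquad Z_k=|\xi|(Q+k)\quad(k\in\mathbb Z^d),\qquad Z=Z_0 .$$
The weighting is *exact on* $\Omega$ if, almost surely, $Z_k$ grows at most polynomially and
$$\sum_{t\in\Phi}z(t)u(t)=\int u(x)\,dx\quad\text{for all Schwartz functions $u$ with spectrum in }\Omega. \tag{1}$$

Unlike [18], we allow negative weights. Theorem 3.1(c) shows that this is necessary for the Poisson process.

**Condition 2.2 (regular design).**

1. There is $r_0$ such that $\Phi\cap A$ and $\Phi\cap A'$ are independent whenever $\operatorname{dist}(A,A')>r_0$.
2. Let $\mathcal N$ be any measurable set of pairs $(t,\varphi)$ of a point and a configuration such that $\{t:(t,\varphi)\in\mathcal N\}$ is Lebesgue-null for every $\varphi$. Then almost surely no $t\in\Phi$ has $(t,\Phi\setminus\{t\})\in\mathcal N$.

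The second part says that the other points never confine a point to a null set. A regular design is mixing, and hence ergodic.

**Example 2.3.** Cox processes driven by a stationary intensity function with finite positive mean and finite range of dependence are regular. This covers the Poisson process, the Matérn cluster process, and log-Gaussian Cox processes with compactly supported covariance. The Matérn hard-core processes of types I and II are also regular. The proofs are in Appendix C.

For a bounded Borel set $\Sigma$, let $PW_\Sigma$ be the space of $u\in L^2(\mathbb R^d)$ with $\hat u=0$ off $\Sigma$. Its elements are entire, and $u(x)=\langle u,k_x\rangle$ with $k_x(s)=\int_\Sigma e^{2\pi i\omega\cdot(s-x)}d\omega$. If $\Sigma\subset B_r$, then
$$|u(\zeta)|\le|\Sigma|^{1/2}e^{2\pi r|\operatorname{Im}\zeta|}\|u\|,\qquad \sup_{\mathbb R^d}|\nabla u|\le C\|u\|,\qquad \sum_{k}\sup_{Q+k}|u|^2\le C\|u\|^2. \tag{2}$$
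Spectra add under multiplication. For $\gamma>0$ and $n\in\mathbb N$ we use the multipliers
$$h_n(x)=\prod_{j=1}^d\left(\frac{\sin(\gamma x_j/2n)}{\gamma x_j/2n}\right)^{2n}.$$
They have spectrum in $[-\gamma/2\pi,\gamma/2\pi]^d$ and satisfy $0\le h_n\le h_n(0)=1$. Moreover $h_n(x)\le e^{-2n}$ once some $|x_j|\ge2en/\gamma$.

Let $\Pi_\Sigma$ be the orthogonal projection of $L^2$ onto $\{u\in PW_\Sigma:u=0\text{ on }\Phi\}$. The next two lemmas are proved in Appendix A.

**Lemma 2.4.** *For a regular design, $\mathbb E\|\Pi_\Sigma k_0\|^2=(|\Sigma|-\lambda)_+$. If $|\Sigma|\le\lambda$, then $\Pi_\Sigma=0$ almost surely.*

**Lemma 2.5.** *Let $\Phi$ be regular and let $\Omega$ be a band with $|\Omega^\circ|>\lambda$. There is $\beta>0$ with the following properties.*

*(a) There are random Schwartz functions $U_T$ with spectrum in $\Omega$ that vanish on $\Phi$ and satisfy, almost surely,*
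$$T^{-d}\!\int U_T\to\beta,\qquad T^{-d}\!\int_{W_T}U_T\to\beta,\qquad \limsup T^{-d}\|U_T\|^2\le\beta .$$

*(b) There is a bounded real field $g$, a shift-equivariant function of $\Phi$, that has spectrum in $\Omega$, vanishes on $\Phi$ and has mean $\beta$.*

## 3. Existence and size of exact weights

### 3.1. Arbitrary dimension

**Theorem 3.1.** *Let $\Phi$ be a regular design and $\Omega$ a band.*

*(a) If $\lambda>|\Omega|$, there is a canonical weighting that is exact on $\Omega$ and satisfies*
$$\mathbb P(Z>s)\le C\exp\big(-c(\log s)^d\big),\qquad s\ge1 .$$

*(b) If $\lambda<|\Omega^\circ|$, no weighting is exact on $\Omega$.*

*(c) If $\Phi$ is Poisson, there is $C_0$ such that every weighting exact on $\Omega$ has $\mathbb E\exp(C_0(\log^+Z)^d)=\infty$. No such weighting is non-negative.*

The proof of (a) rests on two propositions. For $t\in\Phi$ let $n(t)=\#\{s\in\Phi:|s-t|\le1\}$, and put
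$$\|u\|_\Phi^2=\sum_{t\in\Phi}\frac{|u(t)|^2}{n(t)}.$$
The sum of $1/n(t)$ over a unit cube is bounded by a constant depending only on $d$. Hence $\|u\|_\Phi\le C\|u\|$ on $PW_\Sigma$, by (2). Define
$$v_\tau^\Sigma(x)=\sup\big\{|u(x)|^2:\ u\in PW_\Sigma,\ \|u\|^2+\tau^{-1}\|u\|_\Phi^2\le1\big\}.$$
This is the kriging variance at $x$ for a flat spectrum on $\Sigma$ and measurement error variances $\tau n(t)$. It increases with $\tau$.

**Proposition 3.2.** *Let $\Phi$ be regular and let $\Sigma$ be a band with $|\Sigma|<\lambda$. There is $c>0$ such that for every $\eta>0$,*
$$\mathbb P\big(v^\Sigma_\tau(0)>\eta\big)\le C_\eta\exp\big(-c\log^d(1/\tau)\big),\qquad0<\tau\le1 .$$

*Proof.* Choose $\varepsilon>0$ such that $\Sigma'=\Sigma+B_\varepsilon$ has volume at most $\lambda$, and let $\gamma=\min(1,\varepsilon/\sqrt d)$. The constants $c_1,c_2,c_3,K,L$ below do not depend on $\eta$.

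*Step 1: one function produces many.* Suppose that $v^\Sigma_\tau(0)>\eta$. Then some $u\in PW_\Sigma$ has
$$\|u\|\le1,\qquad \|u\|_\Phi^2\le\tau,\qquad |u(0)|^2>\eta .$$
Let $\mathcal V$ be the space of all $f=uPh_n$, where
$$P(x)=\sum_{\alpha\in\{0,\dots,n\}^d}a_\alpha(x/n)^\alpha,\qquad [P]=\max_\alpha|a_\alpha| .$$
Then $\mathcal V\subset PW_{\Sigma'}$ and $\dim\mathcal V=(n+1)^d$.

Consider averages over the torus $|\zeta_1|=\dots=|\zeta_d|=n$ in $\mathbb C^d$. By subharmonicity in each variable, the average of $\log|uh_n|$ is at least $\log|u(0)|$. Mahler's inequality [17] states that $|a_\alpha|$ is at most $\prod_j\binom n{\alpha_j}$ times the geometric mean of $|P|$ on this torus. So $|f|\ge\sqrt\eta\,2^{-nd}[P]$ somewhere on the torus. By (2) there is $c_1$ such that
$$\|f\|\ge e^{-c_1n}[P]\qquad\text{for } n\ge n_0(\eta). \tag{3}$$

For real $x$ we have $|Ph_n(x)|\le2^{nd}[P]\prod_j\psi(x_j)$, where
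$$\psi(s)=\max(1,|s|/n)^n\,\min\big(1,2n/(\gamma|s|)\big)^{2n}.$$
The function $\psi$ is at most $(2/\gamma)^n$ everywhere. It is at most $(4/(\gamma^2K))^n$ for $|s|\ge Kn$ if $K\ge2/\gamma$. Hence $|Ph_n|\le e^{c_2n}[P]$ on $\mathbb R^d$. For a large enough integer $K$ we also have $|Ph_n|\le e^{-(c_1+1)n}[P]$ outside $D_n=[-Kn,Kn]^d$.

Put $c_3=2c_1+2c_2+1$ and $n=\lfloor c_3^{-1}\log(1/\tau)\rfloor$. If $n\ge n_0(\eta)$, these bounds and (3) give, for all $f\in\mathcal V$,
$$\int_{D_n}|f|^2\ge\tfrac12\|f\|^2,\qquad\|f\|_\Phi^2\le e^{-n}\|f\|^2. \tag{4}$$

*Step 2: a large deviation.* Define $F_L(x)$ like $v^{\Sigma'}_{1/L}(x)$, but with the sum in $\|\cdot\|_\Phi$ restricted to $|t-x|\le L$. The field $F_L$ is stationary, is bounded by $|\Sigma'|$ and has finite range of dependence.

We have $F_L(0)\to0$ almost surely as $L\to\infty$. Otherwise a weak limit of nearly extremal functions would be a non-zero element of $PW_{\Sigma'}$ vanishing on $\Phi$, contrary to Lemma 2.4. Fix $L$ with $\mathbb EF_L(0)\le\frac18(2K)^{-d}$.

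Suppose that (4) holds and $e^n\ge L$. Then every $f\in\mathcal V$ of norm one satisfies $|f(x)|^2\le2F_L(x)$. For an orthonormal basis $(f_i)$ of $\mathcal V$ it follows that
$$\sum_i|f_i(x)|^2=\sup_{f\in\mathcal V,\ \|f\|=1}|f(x)|^2\le2F_L(x).$$
Integration over $D_n$ gives $\int_{D_n}F_L\ge n^d/4$, whereas this integral has mean at most $n^d/8$.

Split $D_n$ into unit cubes, and the cubes into a bounded number of classes within which the integrals of $F_L$ are independent. By Hoeffding's inequality the deviation has probability at most $Ce^{-cn^d}$. The remaining bounded range of $n$ is absorbed into $C_\eta$. ∎

**Proposition 3.3.** *Let $\Omega$ be a band and $\Sigma=\Omega+B_{2\varepsilon}$. Suppose that there are $c>0$ and $\alpha\ge1$ such that for every $\eta>0$,*
$$\mathbb P\big(v^\Sigma_\tau(0)>\eta\big)\le C_\eta\exp\big(-c\log^\alpha(1/\tau)\big),\qquad 0<\tau\le 1 .$$
*Then some canonical weighting is exact on $\Omega$ and satisfies, with the same $c$,*
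$$\mathbb P(Z>Cs)\le C\exp\big(-c(2\log s)^\alpha\big),\qquad s\ge1 .$$

*Proof.* Let $\phi$ be a real Schwartz function with spectrum in $B_\varepsilon$ and $\phi(0)=1$. Choose $N$ with
$$\sum_k\exp\big(-c(N\log(1+|k|))^\alpha\big)<\infty ,$$
and put $w(x)=(1+\sqrt d+|x|)^{-N}$. Since $w(x)\le w(y)(1+|x-y|)^N$, there is $C_N$ with $\int w(x)\phi(y-x)^2dx\le C_Nw(y)$. Let $\eta=1/(2C_N)$. For $0<\delta\le1$ consider the event
$$A_\delta=\big\{v^\Sigma_{\delta w(x)}(x)\le\eta\ \text{ for all }x\in\mathbb R^d\big\}.$$

By (2), $\sqrt{v^\Sigma_\tau}$ is Lipschitz, uniformly in $\tau$ and $\Phi$. If $v^\Sigma_\tau$ exceeds $\eta$ somewhere in a unit cube, it therefore exceeds $\eta/4$ at one of a bounded number of fixed points. Also $w\le(1+|k|)^{-N}$ on $Q+k$. A union bound, together with $(a+b)^\alpha\ge a^\alpha+b^\alpha$, gives
$$\mathbb P(A_\delta^c)\le C\exp\big(-c\log^\alpha(1/\delta)\big). \tag{5}$$

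Let $u\in PW_{\Omega+B_\varepsilon}$. Then $u\phi_x\in PW_\Sigma$, so on $A_\delta$,
$$w(x)|u(x)|^2\le\eta\,w(x)\|u\phi_x\|^2+\eta\,\delta^{-1}\|u\phi_x\|_\Phi^2 .$$
Integrate over $x$. The first term on the right contributes at most $\frac12\int|u|^2w$. Hence $\int|u|^2w\le C\delta^{-1}\|u\|_\Phi^2$. By (2),
$$|u(x)|^2\le|\Sigma|\,\|u\phi_x\|^2\le Cw(x)^{-1}\int|u|^2w .$$
Thus, on $A_\delta$,
$$|u(x)|^2\le C\delta^{-1}w(x)^{-1}\|u\|_\Phi^2\qquad\text{for all }x\text{ and all }u\in PW_{\Omega+B_\varepsilon}. \tag{6}$$

By (5), almost surely some $A_\delta$ occurs. By (6) and the Riesz theorem there is then a unique sequence $b_x$ of minimal norm $\|b_x\|_\Phi$ such that
$$u(x)=\sum_{t\in\Phi}\frac{b_x(t)u(t)}{n(t)},\qquad u\in PW_{\Omega+B_\varepsilon}.$$
It satisfies $\|b_x\|_\Phi^2\le C\delta^{-1}w(x)^{-1}$. By uniqueness it is real and shift-equivariant. It is measurable because $b_x=\lim_{\tau\downarrow0}(\mathcal S\mathcal S^*+\tau)^{-1}\mathcal Sk_x$, where $\mathcal S$ is the bounded operator of restriction to $\Phi$. Define
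$$z(t)=\frac1{n(t)}\int b_x(t)\,\phi(t-x)\,dx .$$

On $A_\delta$, the Cauchy–Schwarz inequality gives
$$Z_k\le C\int\|b_x\|_\Phi\sup_{Q+k}|\phi_x|\,dx\le C\delta^{-1/2}(1+|k|)^{N/2}.$$
This proves polynomial growth. With (5) and $\delta=s^{-2}$ it also proves the tail bound.

Finally, let $u$ be a Schwartz function with spectrum in $\Omega$. The reproducing formula for $u\phi_x$ reads $u(x)=\sum_tn(t)^{-1}b_x(t)\phi(t-x)u(t)$. Integrating over $x$ gives (1). Fubini's theorem applies by the last display. ∎

*Proof of Theorem 3.1.* (a) Choose $\varepsilon$ with $|\Omega+B_{2\varepsilon}|<\lambda$ and combine Propositions 3.2 and 3.3.

(b) For large $T$, the function $U_T$ of Lemma 2.5 violates (1).

(c) Choose $\gamma$ and a Schwartz function $\chi$ with $0\le\chi\le\chi(0)=1$ such that $\chi$ and all $h_n\chi$ have spectrum in $\Omega$. Put
$$\mathcal Z=\sum_{t\in\Phi}|z(t)|\chi(t)\le\sum_kZ_k\sup_{Q+k}\chi. \tag{7}$$
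Since $h_n\to1$ pointwise, $\int h_n\chi\ge c'>0$ for large $n$. If $\Phi$ has no point in $[-2en/\gamma,2en/\gamma]^d$, then (1) gives $c'\le e^{-2n}\mathcal Z$. Therefore
$$\mathbb P(\mathcal Z\ge c'e^{2n})\ge\exp\big(-\lambda(4en/\gamma)^d\big). \tag{8}$$

By (7), $\mathcal Z\ge s$ forces $Z_k\ge c''s(1+|k|)^{d+1}$ for some $k$. Suppose that $\mathbb E\exp(C_0(\log^+Z)^d)<\infty$ with $C_0\ge1$. Markov's inequality and a union bound then give $\mathbb P(\mathcal Z\ge s)\le C\exp(-C_0\log^d(c''s))$ for large $s$. This contradicts (8) if $C_0>\lambda(2e/\gamma)^d$.

Non-negative exact weights would give $\mathcal Z=\int\chi$, which also contradicts (8). ∎

### 3.2. The one-dimensional case

For $d=1$ the tail in Theorem 3.1 is polynomial, and for the Poisson process we can find its exponent. Let
$$J(p)=\int_0^1\frac{y^p}{1+y^2}\,dy=\frac12\int_0^\infty\frac{e^{-ps}}{\cosh s}\,ds .$$
This function is continuous and decreasing, with $4J(0)=\pi$, $4J(1)=2\log2$ and $4J(2)=4-\pi$.

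**Theorem 3.4.** *Let $\Phi$ be a Poisson process on $\mathbb R$ with intensity $\lambda$, let $\Omega=[-a/2,a/2]$, and let $p>0$.*

*(a) If $4\lambda J(p)>\pi a$, some canonical weighting is exact on $\Omega$ and has $\mathbb EZ^p<\infty$.*

*(b) If $4\lambda J(p)<\pi a$, every weighting that is exact on $\Omega$ has $\mathbb EZ^p=\infty$.*

The proof is in Appendix B. Independent measurement errors of unit variance add $\mathbb E\sum_{t\in\Phi\cap Q}z(t)^2$ per unit length to the variance of the weighted sum.

**Corollary 3.5.** *In the setting of Theorem 3.4, this quantity is finite for some exact weighting if $\lambda>\pi a/(4-\pi)$. It is infinite for every exact weighting if $\lambda<\pi a/(4-\pi)$.*

*Proof.* We have $\sum_{t\in \Phi\cap Q}z(t)^2\le Z^2\le\Phi(Q)\sum_{t\in \Phi\cap Q}z(t)^2$. The first inequality gives the first claim. By the second inequality and Hölder's inequality, finiteness implies $\mathbb EZ^p<\infty$ for all $p<2$. Now use Theorem 3.4(b) and the continuity of $J$. ∎

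### 3.3. Remarks

**Remark 3.6.** If $\mathbb EZ<\infty$, taking expectations in (1) shows that $\mathbb E\,\xi(Q)=1$. If $\mathbb EZ^2<\infty$, then (1) implies that the Bartlett spectrum of $\xi$ vanishes on $\Omega^\circ$. So $\xi$ is a stealthy signed measure carried by the given points.

**Remark 3.7.** The weights of Proposition 3.3 depend on the law of $\Phi$ only through the choice of $\varepsilon$. Let $d\ge2$, and let $\Phi$ be a non-ergodic mixture of regular designs whose intensities are at least some $\lambda_0>|\Omega|$. Then one rule is exact in every ergodicity class and gives each class weight intensity one. For these weights, the classical and the equally weighted mean marks of [18, Section 3] coincide whenever they exist.

## 4. Application to continuous-space processes

### 4.1. Variance minimization

Let $Y$ be a measurable second-order stationary field, independent of $\Phi$, with unknown mean and bounded spectral density $S$. We estimate $T^{-d}\int_{W_T}Y$ by $\sum_{t\in\Phi\cap W_T}w_tY(t)$ with $\sum w_t=1$. Given $\Phi$, the mean squared error is
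$$\int|\hat\mu_w|^2S,\qquad\mu_w=\sum_tw_t\delta_t-T^{-d}\mathbf 1_{W_T}\,dx .$$
Its minimum $\sigma_T^2$ over $w$ is the block kriging variance [7]. It depends only on the points in $W_T$.

**Theorem 4.1.** *Let $\Phi$ be regular and $\Omega$ a band. The constants $C$ and $c>0$ below depend only on $\Omega$ and the law of $\Phi$.*

*(a) If $d\ge2$ and $|\Omega|<\lambda$, then, as $T\to\infty$,*
$$T^d\sigma_T^2\le C\sum_{j\in\mathbb Z^d}\ \sup_{(Q+j)\setminus\Omega}S+o_P(1).$$

*(b) If $|\Omega^\circ|>\lambda$, then $\liminf T^d\sigma_T^2\ge c\inf_\Omega S$ almost surely.*

*Proof.* (a) Take the weights of Theorem 3.1(a) for a band $\Omega+B_\varepsilon$ of volume less than $\lambda$. They have $\mathbb EZ^2<\infty$. Let $\mu=\xi-dx$, and let $\mu_T$ be its restriction to $W_T$. The choice $w_t=z(t)/\xi(W_T)$ gives
$$\mu_w=\xi(W_T)^{-1}\big(\mu_T-T^{-d}\mu(W_T)\mathbf 1_{W_T}dx\big).$$
By Remark 3.6 and the ergodic theorem, $T^{-d}\mu(W_T)\to0$ and $T^{-d}\xi(W_T)\to1$. Moreover $\int|\hat{\mathbf 1}_{W_T}|^2S\le T^d\sup S$. It therefore suffices to bound $T^{-d}\int|\hat\mu_T|^2S$.

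Let $\kappa$ be a Schwartz function with spectrum in $\Omega+B_\varepsilon$ and $\hat\kappa=1$ on $\Omega$. By exactness, $\kappa*\mu=0$. So $\kappa*\mu_T(x)$ can be written as an integral over points at distance at least $\operatorname{dist}(x,\partial W_T)$ from $x$. By Minkowski's inequality its $L^2(\mathbb P)$ norm is at most $C(1+\operatorname{dist}(x,\partial W_T))^{-d}$. Hence
$$\mathbb E\int_\Omega|\hat\mu_T|^2\le\mathbb E\|\kappa*\mu_T\|^2=O(T^{d-1}).$$

For the other frequencies take a Schwartz function $\kappa_0$ with $|\hat\kappa_0|\ge1$ on $Q$. Modulating $\kappa_0$ and using the Plancherel and Young inequalities, we get, uniformly in $j$,
$$\int_{Q+j}|\hat\mu_T|^2\le\big\||\kappa_0|*|\mu_T|\big\|^2\le C\sum_{k:\,(Q+k)\cap W_T\ne\emptyset}(Z_k+1)^2 .$$
The last sum is asymptotic to $T^d\,\mathbb E(Z+1)^2$. This proves (a).

(b) For every $w$, Lemma 2.5 gives $\int U_T\,d\mu_w=-T^{-d}\int_{W_T}U_T\to-\beta$. By the Cauchy–Schwarz inequality,
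$$\int_\Omega|\hat\mu_w|^2\ge\|U_T\|^{-2}\Big|\int U_T\,d\mu_w\Big|^2\ge(\beta+o(1))T^{-d}. \qquad∎$$

Define the Nyquist radius $R_\lambda$ by $|B_{R_\lambda}|=\lambda$.

**Corollary 4.2.** *Let $d\ge2$, let $\Phi_1$ be a regular design of intensity one, and let $\Phi=\lambda^{-1/d}\Phi_1$. Suppose that $S(\omega)=s(|\omega|)$ with $s$ bounded and non-increasing. For $0<\varepsilon<1$ there are $c,C>0$, depending only on $\varepsilon$ and the law of $\Phi_1$, such that*
$$c\,s\big((1+\varepsilon)R_\lambda\big)-o_P(1)\ \le\ T^d\sigma_T^2\ \le\ \frac C\lambda\int_{|\omega|>(1-\varepsilon)R_\lambda}S+o_P(1)\qquad(T\to\infty).$$

*Proof.* For $\lambda=1$, apply Theorem 4.1 to the balls of radii $(1+\varepsilon)R_1$ and $(1-\varepsilon/2)R_1$. If $|\omega|>(1-\varepsilon/2)R_1$, then $S(\omega)$ is at most the average of $S$ over the ball of radius $\varepsilon R_1/4$ that touches the sphere of radius $|\omega|$ from inside at $\omega$. These balls lie outside $B_{(1-\varepsilon)R_1}$. Taking one $\omega$ from each unit cube, they have bounded overlap. This bounds the sum in Theorem 4.1(a) by the integral.

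For general $\lambda$, apply this to $Y(\lambda^{-1/d}\,\cdot)$, which has spectral density $\lambda S(\lambda^{1/d}\,\cdot)$. ∎

**Example 4.3.** The Gaussian covariance $e^{-|h|^2/2}$ has $S(\omega)=(2\pi)^{d/2}e^{-2\pi^2|\omega|^2}$. In the setting of Corollary 4.2, letting first $T\to\infty$ and then $\lambda\to\infty$,
$$\log\big(T^d\sigma_T^2\big)=-(2\pi^2+o_P(1))\,R_\lambda^2 .$$
In the plane the exponent is $-2\pi\lambda$. It is the same for Poisson, clustered and hard-core regular designs. For a Matérn covariance of smoothness $\nu$, both bounds have the order $\lambda^{-1-2\nu/d}$ that [13] leads one to expect.

### 4.2. Preferential sampling

We now drop independence. Let $\mathcal Y(\Omega)$ be the class of real fields $Y$ that are jointly stationary with $\Phi$, satisfy $\mathbb EY(0)^2<\infty$, and have continuous paths with spectrum in $\Omega$. Only the marginal law of $\Phi$ is assumed to be regular.

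**Proposition 4.4.** *Let $\Phi$ be regular and $\Omega$ a band.*

*(a) If $d\ge2$ and $\lambda>|\Omega|$, there is a canonical weighting such that for all $Y\in\mathcal Y(\Omega)$,*
$$\mathbb E\sum_{t\in\Phi\cap Q}z(t)Y(t)=\mathbb EY(0),\qquad \mathbb E\,\Big|\sum_{t\in\Phi\cap W_T}z(t)Y(t)-\int_{W_T}Y\Big|=O(T^{d-1}).$$

*(b) If $\lambda<|\Omega^\circ|$, then for every $Y\in\mathcal Y(\Omega)$ and every real $m$, some field in $\mathcal Y(\Omega)$ has mean $m$ and agrees with $Y$ on $\Phi$.*

*Proof.* (a) Take the weights of Theorem 3.1(a) for a band $\Omega+B_\varepsilon$ of volume less than $\lambda$. We have $Y=Y*\kappa$ for a Schwartz function $\kappa$. So $\mathbb E\sup_QY^2<\infty$, and all derivatives of $Y$ grow at most polynomially. The stationary signed measure $\mu=Y\cdot(\xi-dx)$ therefore has $\mathbb E|\mu|(Q)<\infty$.

Let $\phi$ be a Schwartz function with spectrum in $B_\varepsilon$ and integral one. By (1), $\mu$ annihilates $\phi*\mathbf 1_{W_T}$. Hence
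$$\mathbb E|\mu(W_T)|\le\mathbb E|\mu|(Q)\int|\mathbf 1_{W_T}-\phi*\mathbf 1_{W_T}|=O(T^{d-1}).$$
Since $\mathbb E\mu(W_T)=T^d\,\mathbb E\mu(Q)$, it also follows that $\mathbb E\mu(Q)=0$.

(b) Add a multiple of the field $g$ from Lemma 2.5. ∎

## 5. Discussion

For regular designs in two or more dimensions, the intensity alone decides which frequencies can be integrated exactly, apart from the critical case. Clustering and holes affect only the constants. For the Poisson process on the line, rare sparse stretches are frequent enough to create a separate threshold for each moment. The most damaging stretches are not plain holes. They have the graded intensity $\rho$ constructed in Appendix B.3.

Several points remain open. We do not decide the case $\lambda=|\Omega|$ for $d\ge2$, or the case of equality in Theorem 3.4. The constants in Theorem 3.1(a) and (c) are not matched for $d\ge2$. Finite range of dependence excludes designs with long-range correlations. Finally, the exact weights depend on the whole point pattern. This is no restriction in Theorem 4.1, where kriging uses only the window, but Proposition 4.4 needs the locations outside it.

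## Appendix A. Functions that vanish on the design

*Proof of Lemma 2.4.* For a configuration $\varphi$, let $P_\varphi$ be the projection onto the closed span of $\{k_t:t\in\varphi\}$. It is the strong limit of $P_{\varphi\cap B_L}$, so it is measurable in $\varphi$. We have
$$D:=\mathbb E\|\Pi_\Sigma k_0\|^2=|\Sigma|-\mathbb E\|P_\Phi k_0\|^2 .$$

The first step is Landau's dimension count. For finite $\varphi$ we have $\int\|P_\varphi k_x\|^2dx\le\#\varphi$. Take $\varphi=\Phi\cap(W_T+B_L)$ and integrate over $x\in W_T$. This gives
$$T^d\,\mathbb E\|P_{\Phi\cap B_L}k_0\|^2\le\lambda|W_T+B_L| .$$
Letting $T\to\infty$ and then $L\to\infty$, we get $D\ge|\Sigma|-\lambda$.

Suppose that $D>0$. By ergodicity, $\Pi_\Sigma\ne0$ almost surely. If some non-zero $u\in PW_\Sigma$ vanishes on a configuration $\varphi$, then $\{t:P_\varphi k_t=k_t\}$ lies in the zero set of $u$, which is null. By part 2 of Condition 2.2, almost surely no $k_t$ with $t\in\Phi$ lies in the closed span of the others.

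Order $\mathbb R^d$ lexicographically, and let $e_t$ be the unit vector in the direction of $k_t-P_{\{s\in\Phi:\,s<t\}}k_t$. The $e_t$ are orthonormal and shift-equivariant. Bessel's inequality and the refined Campbell theorem [15] give
$$\mathbb E\|P_\Phi k_0\|^2\ge\mathbb E\sum_{t\in\Phi}|e_t(0)|^2=\lambda\,\mathbb E^0\|e_0\|^2=\lambda ,$$
where $\mathbb E^0$ is the Palm expectation. So $D>0$ implies $D=|\Sigma|-\lambda$, and the formula follows.

If $D=0$, then by stationarity $\Pi_\Sigma k_x=0$ for all rational $x$, almost surely. Hence $\Pi_\Sigma=0$. ∎

*Proof of Lemma 2.5.* Choose a band $\Sigma\subset\Omega^\circ$ with $|\Sigma|>\lambda$, and $\varepsilon$ with $B_\varepsilon\subset\Sigma$ and $\Sigma+B_\varepsilon\subset\Omega$. Write $\Pi=\Pi_\Sigma$. The positive contraction $\mathbb E\Pi$ commutes with translations. So it is a Fourier multiplier $m$, and $\mathbb E\|\Pi f\|^2=\int m|\hat f|^2$.

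If $m=0$ on a Borel set $U\subset\Sigma$, then $\Pi$ annihilates $PW_U$ almost surely, so $\Pi_\Sigma=\Pi_{\Sigma\setminus U}$. Lemma 2.4 then forces $|U|=0$. Thus $m>0$ almost everywhere on $\Sigma$.

Let $\phi$ be a real Schwartz function with spectrum in $B_\varepsilon$ and $\|\phi\|=1$. Then $\beta=\mathbb E\|\Pi\phi\|^2>0$. Put
$$U_T=\int_{W_T}\phi_x\cdot\Pi\phi_x\,dx,\qquad g=\int_{\mathbb R^d}\phi_x\cdot\Pi\phi_x\,dx .$$
Each integrand is a real Schwartz function with spectrum in $\Omega$ that vanishes on $\Phi$. By the ergodic theorem,
$$\int U_T=\int_{W_T}\|\Pi\phi_x\|^2dx\sim\beta T^d .$$
The Cauchy–Schwarz inequality gives $\|U_T\|^2\le\int_{W_T}\|\Pi\phi_x\|^2dx$ and
$$\int_{W_T^c}|U_T|\le\int_{W_T}\|\phi_x\mathbf 1_{W_T^c}\|\,dx=O(T^{d-1}).$$
This proves (a).

For (b), note that $\int|\Pi\phi_x(s)|^2dx=\int|\langle\phi_x,\Pi k_s\rangle|^2dx\le|\Sigma|\sup|\hat\phi|^2$. So the integral defining $g$ converges absolutely and boundedly, and $g$ has spectrum in $\Omega$. By stationarity, $\mathbb Eg(0)=\mathbb E\langle\Pi\phi,\phi\rangle=\beta$. ∎

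## Appendix B. Proof of Theorem 3.4

### B.1. An extremal problem

Let $E\subset\mathbb R$ be a finite union of bounded open intervals with disjoint closures, and let $0\in E$. Let $G(\cdot,\cdot)$ be the Green function of $\mathcal D=\mathbb C\setminus(\mathbb R\setminus E)$, extended by zero. Write $G(\zeta)=G(\zeta,0)$.

**Lemma B.1.** *For $p>0$,*
$$\int_{\mathbb R}\big(1-e^{-pG}\big)\,dx\ge\frac{4pJ(p)}\pi\int_{\mathbb R}G\,dx .$$

*Proof.* Let $\varpi$ be harmonic measure for $\mathcal D$ at $0$. Since $\mathbb R\setminus E$ contains two half-lines, $\varpi(|s|>L)=O(1/L)$. The harmonic function $G(\cdot,\zeta)+\log|\cdot-\zeta|$ has logarithmic growth, so it is the integral of its boundary values. Hence, in the upper half-plane, $G$ is the real part of
$$\Theta(\zeta)=\int\log(\zeta-s)\,\varpi(ds)-\log\zeta .$$
The difference $\arg(\zeta-s)-\arg\zeta$ lies in $(0,\pi)$ for $s>0$ and in $(-\pi,0)$ for $s<0$. So $\operatorname{Im}\Theta$ stays in an open interval of length $\pi$. Let $\theta(\zeta)\in(-\pi/2,\pi/2)$ be $\operatorname{Im}\Theta(\zeta)$ minus the midpoint of this interval. As $y\to\infty$ we have $\Theta(iy)\to0$, so $G(iy)\to0$ and $\theta(iy)$ converges.

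On the half-strip $g\ge0$, $|\theta|\le\pi/2$, define
$$H(g,\theta)=\frac2\pi\int_0^\infty\frac{p^2\sin kg}{k(k^2+p^2)}\,\frac{\cosh k\theta}{\cosh(k\pi/2)}\,dk .$$
Without the last factor the right-hand side equals $1-e^{-pg}$. Thus $H$ is bounded, harmonic inside, and equal to $1-e^{-pg}$ on the boundary. Since $1-e^{-pg}$ is superharmonic, $H\le1-e^{-pg}$.

The function $H(G(\zeta),\theta(\zeta))$ is therefore bounded and harmonic in the upper half-plane, with boundary values at most $1-e^{-pG}$. Also $G$ is the Poisson integral of its boundary values, which have compact support. Hence
$$H\big(G(iy),\theta(iy)\big)\le\frac1{\pi y}\int\big(1-e^{-pG}\big),\qquad G(iy)\sim\frac1{\pi y}\int G .$$
Divide and let $y\to\infty$. By dominated convergence and $\cosh\ge1$,
$$\frac{\int(1-e^{-pG})}{\int G}\ge\frac2\pi\int_0^\infty\frac{p^2}{k^2+p^2}\,\frac{dk}{\cosh(k\pi/2)}=\frac{2p}\pi\int_0^\infty\frac{e^{-ps}}{\cosh s}\,ds .$$
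The equality uses $\int_0^\infty\frac{\cos ks}{\cosh s}ds=\frac{\pi}{2\cosh(k\pi/2)}$ and $\int_0^\infty\frac{p\cos ks}{k^2+p^2}dk=\frac\pi2e^{-ps}$. ∎

### B.2. Proof of part (a)

The hypothesis is an open condition on $(a,p)$. By Proposition 3.3 with $\alpha=1$, it therefore suffices to prove that $4\lambda J(p)>\pi a$ implies
$$\mathbb P\big(v_\tau^{[-a/2,\,a/2]}(0)>\eta\big)\le C_\eta\,\tau^{p/2}\qquad\text{for every }\eta>0. \tag{9}$$

Choose $q>p$, $b>a$ and $B>0$ with $4\lambda J(q)(1-e^{-qB})>\pi b$. Then choose $\delta>0$ with $q(1-3\delta)\ge p(1+\delta)$. Write $\tau=e^{-2(1+\delta)R}$, with $R$ large. Put $\gamma=\pi(b-a)$ and $K=2e/\gamma$.

*Exceptional events.* Call a point of $\Phi$ *isolated* if no other point lies within distance $\Delta$ of it. For small enough $\Delta$, the following two statements hold with probability at least $1-Ce^{-qR}$:

- The interval $I=[-(K+1)R,(K+1)R]$ contains at most $ae^{2\delta R}$ points.
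- The interval $I$ contains at most $\delta R/(2B)$ points that are not isolated.

The first is clear. For the second, use two grids of intervals of length $2\Delta$, offset by $\Delta$. A non-isolated point shares a cell of one grid with another point. For one grid, let $X$ count the points in cells that meet $I$ and contain at least two points. Then $\log\mathbb Ee^{\vartheta X}\le C_\vartheta\Delta R$ for every $\vartheta>0$ and $\Delta\le1$. Apply Markov's inequality with $\vartheta=4B(q+1)/\delta$ and take $\Delta$ small.

Assume from now on that both statements hold and that the event in (9) occurs, with witness $u$. Put $f=a^{-1/2}uh_n$ with $n=\lceil R/2\rceil$. Then
$$|f(\zeta)|\le e^{\pi b|\operatorname{Im}\zeta|},\qquad|f(0)|\ge\sqrt{\eta/a},\qquad|f|\le e^{-R}\ \text{ on }\Phi\cup\{|x|\ge KR\}.$$
By Jensen's formula, $f$ has at most $C_1R$ zeros of modulus at most $(K+2)R$.

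*The region where $f$ is large.* Let $r>0$ be small, to be fixed below. Divide $\mathbb R$ into closed blocks of length $r^2R$, one of them centred at $0$. Call a block *high* if $|f|>e^{-(1-\delta)R}$ somewhere on it. Let $RE$ be the interior of the union of the high blocks. Then $0\in E$ and $RE\subset I$, and $E$ belongs to a finite family that does not depend on $R$. Let $G$ be the Green function belonging to $E$.

For any finite set of zeros $\zeta_i$ of $f$, listed with multiplicity, the function
$$\log|f(R\zeta)|-\pi bR|\operatorname{Im}\zeta|-bR\int_EG(\zeta,x)\,dx+\sum_iG(\zeta,\zeta_i/R)$$
is subharmonic and bounded above on $\mathcal D$. Indeed, the Laplacians of the second and third terms cancel on $E$. Its boundary values on $\mathbb R\setminus E$ are at most $-(1-\delta)R$. The extended maximum principle [21] allows us to ignore the boundary point $\infty$. Evaluating at $0$ gives
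$$\sum_{f(\zeta)=0}G(\zeta/R)\le bR\int G-(1-\delta)R+O(1). \tag{10}$$

*Most points in high blocks are close to zeros.* Let $t\in\Phi$ lie in a high block, and let $x_0$ be a point of that block with $|f(x_0)|>e^{-(1-\delta)R}$. The subharmonic function $\log|f|-2\pi brR$ is non-positive on the disc of radius $(r+r^2)R$ about $x_0$. This disc contains the disc of radius $rR$ about $t$.

Compare area means on the two discs, and use that circle means dominate area means. The mean of $\log|f|$ over $|\zeta-t|=rR$ is then at least
$$-(1+r)^2(1-\delta+2\pi br)R\ge-(1-\delta/2)R$$
for small $r$. If $f(t)\ne0$, Jensen's formula gives
$$\sum_{f(\zeta)=0}\log^+\frac{rR}{|t-\zeta|}\ge\frac{\delta R}2. \tag{11}$$

Call an isolated point in a high block *unmatched* if no zero lies at distance less than $\Delta/2$ from it. For a fixed zero $\zeta$, the $j$th unmatched point on either side of $\operatorname{Re}\zeta$ is at distance at least $j\Delta/2$ from $\zeta$. So $\zeta$ contributes at most $4rR/\Delta$ to the sum of (11) over all unmatched points. Their number is therefore at most $8C_1rR/(\Delta\delta)$. Fix $r$ so small that this is at most $\delta R/(2B)$.

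The other isolated points in high blocks have distinct zeros within distance $\Delta/2$. The function $G_B=\min(G,B)$ is continuous and vanishes on $\mathbb R\setminus E$. With (10) we obtain, for large $R$,
$$\sum_{t\in\Phi}G_B(t/R)\le\sum_{f(\zeta)=0}G(\zeta/R)+\delta R+o(R)\le bR\int G-(1-3\delta)R. \tag{12}$$

*The probability of (12).* Fix $E$. By Markov's inequality and the Laplace functional of the Poisson process, the probability that the left-hand side of (12) is at most its right-hand side is at most
$$\exp\Big(qbR\int G-q(1-3\delta)R-\lambda R\int\big(1-e^{-qG_B}\big)\Big).$$
We have $1-e^{-qG_B}\ge(1-e^{-qB})(1-e^{-qG})$. By Lemma B.1 and the choice of $B$, it follows that $\lambda\int(1-e^{-qG_B})\ge qb\int G$. So the probability is at most $e^{-q(1-3\delta)R}\le\tau^{p/2}$. Summing over the finitely many $E$ proves (9). ∎

### B.3. Proof of part (b)

Choose $q\in(0,p)$ such that $b=4\lambda J(q)/\pi$ is less than $a$. On $[-1,1]$ put
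$$G(x)=\operatorname{arcosh}(1/|x|),\qquad\rho(x)=\lambda e^{-qG(x)}\le\lambda|x|^q ,$$
and for $0\le r\le1$ put
$$F(r)=\frac2{\pi b}\int_0^{\pi/2}\rho(r\sin\vartheta)\,d\vartheta=\frac2{\pi b}\int_0^r\frac{\rho(y)\,dy}{\sqrt{r^2-y^2}} .$$
The function $F$ is continuous and increasing, with $F(0)=0$. The substitution $y=1/\cosh s$ shows that $F(1)=1$. Integration by parts and Fubini's theorem give
$$b\int_0^x\sqrt{x^2-r^2}\,dF(r)=\int_0^x\rho,\qquad V:=\pi b\int_0^1r\,dF(r)=\pi b-\int_{-1}^1\rho G. \tag{13}$$
In particular $V>0$. Since $\int_{-1}^1(1-e^{-qG})=4qJ(q)$, we also have
$$\int_{-1}^1\big(\rho\log(\rho/\lambda)-\rho+\lambda\big)=qV. \tag{14}$$

*A model function.* For large $R$ let $m=\lceil\sqrt R\rceil$ and $r_j=F^{-1}(j/m)$, and put
$$u_0(x)=\prod_{j=1}^m\cos\Big(\frac{\pi b}m\sqrt{x^2-r_j^2R^2}\Big).$$
This is an even entire function of exponential type $\pi b$ with only real zeros. On $\mathbb R$ we have $|u_0|\le u_0(0)$, and $u_0(0)\ge2^{-m}e^{RV}$. By (13), the number of its zeros in $[0,xR]$ is $R\int_0^x\rho+O(\sqrt R)$ for $0\le x\le1$.

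*A sparse stretch.* Fix a small $\kappa>0$. Below, the constants in $O(\cdot)$ do not depend on $\kappa$, and $R$ is large in terms of $\kappa$. Divide $\{\kappa R\le|x|\le R\}$ into intervals of length at most $\kappa^{2+q}R$, whose number depends only on $\kappa$. Let $A$ be the event that $\Phi$ has no point in $(-\kappa R,\kappa R)$ and has, in each of these intervals, as many points as $u_0$ has zeros. The integrand in (14) is a non-negative convex function of $\rho$. So Stirling's formula and Jensen's inequality give
$$\mathbb P(A)\ge\exp\big(-R(qV+O(\kappa))\big). \tag{15}$$

On $A$, move the zeros of $u_0$ in each interval to the points of $\Phi$ there. Move its zeros in $(-\kappa R,\kappa R)$ to the nearer endpoint of that interval. That is, put $u_1(x)=u_0(x)\prod(x-\zeta')/(x-\zeta)$, where $\zeta'$ is the new position of $\zeta$.

There are $O(R)$ moves of the first kind and $O(\kappa^{1+q}R)$ of the second. With $y=\kappa^{1+q/2}R$, this gives $\sum|\zeta'-\zeta|=O(y^2)$. The Hadamard product of $u_1$ has only real zeros. Hence, for real $x$,
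$$|u_1(x)|\le|u_1(x+iy)|\le e^{O(y)}|u_0(x+iy)| .$$
Now $|u_0(x+iy)|\le e^{\pi by}u_0(0)$. Also $|\operatorname{Im}\sqrt{(x+iy)^2-s^2}|\le\sqrt{y^2+yR}$ whenever $0\le s\le R\le|x|$. Finally, no move reduces the modulus of a zero by more than the fraction $\kappa^{1+q}$. Therefore
$$\sup_{\mathbb R}|u_1|\le e^{O(y)}u_0(0),\qquad\sup_{|x|\ge R}|u_1(x)|\le e^{O(\sqrt\kappa R)},\qquad|u_1(0)|\ge e^{-O(y)}u_0(0). \tag{16}$$

*The test function.* Fix $\gamma>0$ and a Schwartz function $\chi$ with $0\le\chi\le\chi(0)=1$, depending only on $a-b$, such that $f=u_1h_n\chi$ has spectrum in $\Omega$. Take $n=\lfloor\gamma\kappa R/(2e)\rfloor$.

The function $f$ does not change sign on $(-\kappa R,\kappa R)$. By (16) and Bernstein's inequality $|f'|\le\pi a\sup|f|$, its integral over this interval has modulus at least $e^{-O(y)}u_0(0)$. Outside the interval $h_n\le e^{-2n}$, so the rest of the integral has modulus at most $e^{O(y)-2n}u_0(0)$. As $y/n=O(\kappa^{q/2})$, for small $\kappa$ we get
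$$\Big|\int f\Big|\ge e^{R(V-O(\kappa))}.$$

On the other hand, $f$ vanishes on $\Phi\cap[-R,R]$, and $|f|\le e^{O(\sqrt\kappa R)}\chi$ outside $[-R,R]$. For an exact weighting, (1) therefore implies that on $A$,
$$\mathcal Z=\sum_{t\in\Phi}|z(t)|\chi(t)\ge e^{R(V-O(\sqrt\kappa))}.$$
With (15) this gives $\mathbb E\mathcal Z^p\ge\exp\big(R((p-q)V-O(\sqrt\kappa))\big)$. Fix $\kappa$ small and let $R\to\infty$ to get $\mathbb E\mathcal Z^p=\infty$.

If $\mathbb EZ^p$ were finite, the bound (7) would make $\mathbb E\mathcal Z^p$ finite, by Minkowski's inequality for $p\ge1$ and by subadditivity for $p<1$. So $\mathbb EZ^p=\infty$. ∎

## Appendix C. Proof of Example 2.3

Finite range of dependence is clear in all cases. For a Cox process with intensity function $\Lambda$, the Mecke equation [15], applied conditionally on $\Lambda$, gives
$$\mathbb E\sum_{t\in\Phi}\mathbf 1_{\mathcal N}(t,\Phi\setminus\{t\})=\mathbb E\int\mathbf 1_{\mathcal N}(t,\Phi)\Lambda(t)\,dt=0 .$$

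A Matérn hard-core process $\Phi$ is a local thinning of a marked Poisson process $\Psi$. If $t\in\Phi$, then $\Phi\setminus\{t\}$ differs from the thinning of $\Psi\setminus\{t\}$ in finitely many points of $\Psi\setminus\{t\}$. It thus belongs to a countable family of configurations determined by $\Psi\setminus\{t\}$. The union of the corresponding sections of $\mathcal N$ is null, and the Mecke equation for $\Psi$ applies. ∎
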